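# Global convergence of sparse neural ODE estimation without a restricted Hessian condition

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Global convergence; minimax rate; neural ordinary differential equation; Picard iteration; selection consistency.

*MSC 2020:* Primary 62R10; secondary 62G05.

*Abstract:* Liu, Li & Wang (2022) proved that a greedy algorithm for sparse neural ordinary differential equations (ODEs) converges geometrically when the restricted Hessian is positive definite with condition number at most $(1+\sqrt3)/2$. In this article, we obtain geometric convergence with no assumption on the Hessian. We propose an iteration that fits one equation at a time. For every Lipschitz architecture and every starting point, its trajectory error decays as $2^{-r}$ to a statistical floor. With $p$ processes, $n$ time points, horizon $T$, Lipschitz constant $\Lambda$, and $s$ regulators and $d$ weights per equation, the squared floor has order $(s\log p+d\log n+\Lambda T)/n$. It contains no smoothing bias and no exponential factor in $T$. We deduce a parameter bound for arbitrary condition numbers, and selection consistency with unknown in-degrees. For sparse linear systems, we prove that the method attains the minimax rate.

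## 1. INTRODUCTION

Sparse ODE models describe networks in which each process responds to a few others. Liu, Li & Wang (2022), hereafter LLW, represented these responses by neural networks with selection weights $W=(w_1,\dots,w_p)$ and further weights $\Theta$. They estimated $\Delta=(W,\Theta)$ by extending the greedy method of Bahmani, Raj & Boufounos (2013). Their main theorem assumes that the Hessian of the objective $\mathcal L$, restricted to $4s_i$ entries of each $w_i$ and to all of $\Theta$, has eigenvalues at least $\gamma>0$ and condition number $\mu\le(1+\sqrt3)/2$. Its conclusion is

$$\|\Delta^{(r)}-\Delta^*\|_2\le 2^{-r}\|\Delta^{(0)}-\Delta^*\|_2+(6+2\sqrt3)\,G/\gamma. \tag{1}$$

Here $G$ is the norm of $\nabla\mathcal L(\Delta^*)$ restricted to $\Theta$ and to its $3s_i$ largest entries in each $w_i$.

Two lines of work bear on this result. The first weakens the bound on $\mu$. For least squares, Zhao & Luo (2020) reached $\mu<3.08$ for the underlying greedy method, Adcock, Brugiapaglia & King-Roskamp (2021) treated separate budgets in many blocks, and Zhang (2026) obtained sharp thresholds for the lasso. Axiotis & Sviridenko (2021) handled general convex losses by enlarging the support in proportion to $\mu$. Lin, Mirrokni & Woodruff (2026) showed, under a complexity hypothesis, that no smaller power of $\mu$ suffices. All these guarantees rest on restricted convexity.

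The second line uses the ODE structure. Chen, Shojaie & Witten (2017) and Dai & Li (2022) smooth the trajectories and then run a sparse regression, so their bounds inherit a nonparametric smoothing error. Dattner & Klaassen (2015) obtained the parametric rate for identifiable systems of fixed dimension that are linear in the parameters. Bellot, Branson & van der Schaar (2022) proved consistency for minimizers of a penalized neural ODE criterion, which leaves open how to find them.

In this article, we remove the Hessian assumption by changing the algorithm. Our main theorem needs only a Lipschitz bound on the networks. It covers ReLU activations, unidentifiable weights and chaotic dynamics, and it controls each process separately. To our knowledge, it is the first global convergence guarantee for sparse neural ODEs with a parametric error floor. We also show that refining the constants in (1) could not give this result.

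Several ingredients are borrowed. Our criterion is the generalized smoothing criterion of Ramsay et al. (2007), with the argument of the vector field frozen at the previous iterate. Poyton et al. (2006) and Mikkelsen & Hansen (2017) also alternate between estimating states and parameters, and Kunze & Vrscay (1999) used the Picard contraction for inverse problems. Our noise level is an offset complexity in the sense of Liang, Rakhlin & Sridharan (2015).

Section 2 sets out the model and Section 3 the algorithm. Section 4 states the guarantees, Section 5 applies them to two classes of systems, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. MODEL

### 2.1. The ODE System

Let $x^*:[0,T]\to\mathbb R^p$ have components in the Sobolev space $H^1$, and let $u:[0,T]\to\mathbb R^q$ be a known bounded measurable input. We observe

$$y(t_k)=x^*(t_k)+\varepsilon(t_k),\qquad t_k=kT/n,\quad k=1,\dots,n.$$

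For scalar functions, write

$$\|v\|^2=\frac1T\int_0^Tv^2,\qquad \langle v,w\rangle_n=\frac1n\sum_{k=1}^n v(t_k)w(t_k),\qquad \|v\|_n^2=\langle v,v\rangle_n.$$

For a path $z$, put $f[z](t)=f(z(t),u(t))$.

### 2.2. Sparse Network Classes

Equation $i$ is modelled by a class $\mathcal F_i$ of continuous functions. We assume that each $f\in\mathcal F_i$ has constants $c_j\ge0$ with

$$|f(x,u)-f(x',u)|\le\sum_jc_j|x_j-x_j'|,\qquad \sum_jc_j\le\Lambda. \tag{2}$$

In the architecture of LLW, $f$ is a network applied to the inputs $w_{ji}x_j$ and to $u$, with $\|w_i\|_0\le s_i\le s$. For 1-Lipschitz activations, (2) holds when $\|w_i\|_1$ times the product of the operator norms of the layers is at most $\Lambda$. We give each equation its own layers, which includes networks with tied layers as a subclass.

Fix any reference functions $f_i^*\in\mathcal F_i$, and define

$$a=\max_i\|\dot x_i^*-f_i^*[x^*]\|,\qquad g_f=f[x^*]-f_i^*[x^*]\quad(f\in\mathcal F_i).$$

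Thus $a$ is the approximation error, and it vanishes for a correctly specified model. We suppose that $M=\max_i\sup_{f\in\mathcal F_i}\|g_f\|$ is finite, as it is for bounded weights.

Let $P_i\ge0$ be a penalty on the weights of equation $i$. The objective of LLW is

$$\mathcal L(\Delta)=\sum_{i=1}^p\big\{\|y_i-x_i(\Delta)\|_n^2+P_i(f_i)\big\},$$

where the $P_i$ are ridge penalties and $x(\Delta)$ solves $\dot x=f[x]$ from $x^*(0)$.

## 3. ALGORITHM

Set $h=1/(8\Lambda)$. Given a current path $z$, define for $x\in H^1$ and $f\in\mathcal F_i$

$$J_i(x,f;z)=\|y_i-x\|_n^2+h^2\|\dot x-f[z]\|^2+P_i(f). \tag{3}$$

Since $f$ is evaluated at $z$, the $p$ criteria decouple.

**Algorithm 1.** Picard regression.

*Input:* the data, the classes $\mathcal F_i$, a tolerance $\eta\ge0$, and any continuous path $x^{(0)}$.

1. For each $i$, find $(x_i^{(r+1)},f_i^{(r+1)})$ that minimizes $J_i(\cdot,\cdot;x^{(r)})$ to within $\eta^2$.
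2. Increase $r$ and repeat.

*Output:* the trajectories $x^{(r)}$ and the networks $f^{(r)}$, with weights $\Delta^{(r)}$.

If $x^*(0)$ is known, we may impose $x(0)=x_i^*(0)$ in (3).

For fixed $f$, the best $x$ is $\int_0^tf[z]$ plus a linear spline found from a tridiagonal system. Step 1 is therefore a penalized least squares regression, and it needs no ODE solver. Searching the supports takes at most $p\binom ps$ fits per iteration, each involving the weights of one equation. By comparison, each iteration of LLW requires an exact joint minimization over all $p$ networks, and there are up to $\binom ps^p$ joint supports.

## 4. CONVERGENCE ANALYSIS

We begin with two reasons for abandoning the Hessian assumption. The first is that, for networks with a selection layer, (1) cannot improve on the estimate $W=0$.

**Proposition 1.** *For the network objective of LLW, suppose that the restricted Hessian is at least $\gamma$ at all sparse points. Then $G/\gamma\ge\|W^*\|_2$ for every data set and every feasible $\Delta^*$.*

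The second is that some bound on $\mu$ is unavoidable when the ODE structure is ignored. This is so even for $s_i=1$, where searching within one equation is trivial. The proof is a standard hiding argument in the style of Nemirovski & Yudin (1983).

**Proposition 2.** *Let every $s_i=1$. There is a family of $C^2$ objectives with $\gamma=1/25$, $\mu\le150$ and $G=0$ such that finding $W^*$ with probability $1/2$ requires $\exp\{\Omega(p\log p)\}$ queries. Each query returns the value and derivatives at a point with $\|w_i\|_0\le4$ for all $i$.*

We now define the quantity that replaces $G/\gamma$.

**Definition 1** (Oracle noise level). For $v\in H^1$ and $g\in L^2$, let

$$N(v,g)^2=\|v\|_n^2+h^2\|\dot v-g\|^2,\qquad \|g\|_*=\min_vN(v,g).$$

The oracle noise level $\xi\ge0$ is given by

$$\xi^2=\max_i\sup_{v\in H^1,\,f\in\mathcal F_i}\Big\{4|\langle\varepsilon_i,v\rangle_n|-\tfrac14N(v,g_f)^2+P_i(f_i^*)-P_i(f)\Big\}. \tag{4}$$

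Two comments may help. First, $\|g\|_*$ measures the visible effect of changing a derivative by $g$. It vanishes exactly when $g$ integrates to zero between consecutive sampling times. Second, (4) evaluates the networks only along $x^*$. It is the noise level of a regression whose covariates are observed without error.

Our main theorem shows that Algorithm 1 reaches this level from any start.

**Theorem 1.** *Suppose that (2) holds and $n\ge8\Lambda T$. Put*

$$\delta_r=2^{-r}\max_i\|x_i^{(0)}-x_i^*\|+6(\xi+\eta)+\frac a\Lambda+\frac{2TM}n. \tag{5}$$

*Then, for every data set, every $r\ge1$ and every $i$,*

$$\|x_i^{(r)}-x_i^*\|\le\delta_r,\qquad \big\|f_i^{(r)}[x^*]-f_i^*[x^*]\big\|_*\le\delta_r.$$

Apart from the initial error, $p$ enters (5) only through maxima over the equations. The next theorem bounds $\xi$. Throughout, $c$ and $C$ denote absolute constants.

**Theorem 2.** *Suppose that each vector $\varepsilon_i=(\varepsilon_i(t_k))_k$ satisfies $E\exp(b^T\varepsilon_i)\le\exp(\sigma^2\|b\|_2^2/2)$ for all $b\in\mathbb R^n$. With probability at least $1-\alpha$,*

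$$\xi^2\le\frac{C\sigma^2}n\big\{\mathcal C+\Lambda T+\log(2p/\alpha)\big\}+\bar P,$$

*where $\mathcal C$ and $\bar P$ are as follows.*

*(a) Suppose that, on each support of size $s$, the networks have $d$ weights in $[-B,B]$, and that $f[x^*]$ is $K_0$-Lipschitz in the weights, from the maximum norm to $\|\cdot\|$. Then*

$$\mathcal C=s\log(ep/s)+d\log\{1+BK_0n/(\Lambda\sigma)\},\qquad \bar P=\max_iP_i(f_i^*).$$

*(b) Suppose that each $\mathcal F_i$ lies in a union of $\binom ps$ linear spaces of dimension $d$. Then $\mathcal C=s\log(ep/s)+d$, with the same $\bar P$.*

*(c) Let $\mathcal F_i=\{\sum_{m=1}^D\beta_m\phi_m:\|\beta\|_1\le\Lambda\}$, where each $\phi_m$ satisfies (2) with constant one and $\|\phi_m[x^*]\|_*\le R$. Take $P_i=\lambda\|\beta\|_1$ with $\lambda=8\sigma R\{2\log(8Dp/\alpha)/n\}^{1/2}$. Suppose that the coefficients of $f_i^*$ have support $I_i$ of size at most $s$, and that*

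$$\psi R\|b_{I_i}\|_1\le\sqrt s\,\Big\|\sum_mb_m\phi_m[x^*]\Big\|_*\quad\text{whenever }\|b_{I_i^c}\|_1\le3\|b_{I_i}\|_1.$$

*Then $\mathcal C=s\log(8Dp/\alpha)/\psi^2$ and $\bar P=0$.*

The noise may be correlated across times and processes. For a correctly specified network, with $\eta^2$ and the ridge parameters of order $1/n$, part (a) gives the rate in the abstract after $O(\log n)$ iterations. The discretization term in (5) contributes only $O(n^{-2})$ to $\delta_r^2$. In part (c), Step 1 is a convex program and no support search is needed. The design condition there concerns only the true trajectory.

We next return to the objective and the parameter distance of LLW.

**Theorem 3.** *Under the conditions of Theorem 1, impose the true initial state in (3), and let $K=1+10\Lambda Te^{\Lambda T}$. The following hold for $r\ge1$.*

*(a) The solution of the fitted ODE satisfies $\|x_i(\Delta^{(r)})-x_i^*\|\le K\delta_r$ for every $i$, and likewise in $\|\cdot\|_n$.*

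*(b) If $a=0$, then $\mathcal L(\Delta^{(r)})\le\mathcal L(\Delta^*)+2pK^2\delta_r^2$.*

*(c) If, in addition, the restricted Hessian is at least $\gamma$ on the segment from $\Delta^*$ to $\Delta^{(r)}$, then, whatever its condition number,*

$$\|\Delta^{(r)}-\Delta^*\|_2\le2K\sqrt{p/\gamma}\;\delta_r+2G/\gamma. \tag{6}$$

Bound (6) extends (1) to every $\mu$, at the price of the additional statistical term in $\delta_r$. Part (a) also gives a version that escapes Proposition 1. Let $\operatorname{dist}$ be any discrepancy, such as distance modulo network symmetries. If $\sum_i\|x_i(\Delta)-x_i^*\|_n^2\ge\gamma\operatorname{dist}(\Delta,\Delta^*)^2$ on the class, then $\operatorname{dist}(\Delta^{(r)},\Delta^*)\le K\sqrt{p/\gamma}\,\delta_r$.

Finally, we consider selection. Let $S_i^*$ be the set of states on which $f_i^*$ depends, with $|S_i^*|\le s$. Let $\mathcal F_{i,S}$ consist of the members of $\mathcal F_i$ that use only states in $S$, and put

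$$\Gamma_i=\inf\{\|g_f\|_*:f\in\mathcal F_{i,S},\ |S|\le s,\ S\not\supseteq S_i^*\}.$$

For $|S|\le s$, let $R_i(S)$ be the value obtained by minimizing $J_i(\cdot,\cdot;x^{(r)})$ over $H^1\times\mathcal F_{i,S}$ to within $\eta^2$. Let $\hat S_i$ be a smallest set with $R_i(\hat S_i)\le\min_SR_i(S)+\tau^2/4$.

**Theorem 4.** *Under the conditions of Theorem 1, if $\delta_r\le\tau<\Gamma_i/2$, then $\hat S_i=S_i^*$.*

Only an upper bound on the in-degree is needed, and the factor $K$ does not appear. For fixed $\Gamma_i$, the required sample size grows logarithmically in $p$.

## 5. TWO CLASSES OF SYSTEMS

### 5.1. Sparse Linear Systems

Consider $\dot x=Ax$, where each row of $A$ has at most $s$ nonzero entries and $\ell_1$ norm at most $\Lambda$. The initial state is unknown and lies in $[-1,1]^p$. The errors are independent $N(0,\sigma^2)$.

**Theorem 5.** *Let $p\ge\max(16s^4,3\Lambda T)$. For all sufficiently large $n$,*

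$$c\,\frac{\sigma^2(s\log p+\Lambda T)}n\le\inf_{\hat x}\sup_{A,\,x^*(0)}E\max_i\|\hat x_i-x_i^*\|^2\le C\,\frac{\sigma^2(s\log p+\Lambda T)}n.$$

*Algorithm 1 attains the upper bound in $\lceil\log_2n\rceil$ iterations.*

In this regime, no estimator improves the order of either the sparsity term or the horizon term in Theorem 2.

### 5.2. Sparse Lipschitz Systems

LLW postulate that the true field is sparse and Lipschitz. For this class, our method needs only convex programs. Suppose that all states and inputs lie in $[0,1]$. Suppose also that each true response uses at most $s$ states, is bounded by $M_0$, and is $L_0$-Lipschitz in each argument.

For each support, take the continuous piecewise linear functions on the Kuhn triangulation of $[0,1]^{s+q}$ with mesh $1/m$, and clip their arguments to the cube. These functions are ReLU networks (Arora et al., 2018). Bound the node values by $M_0$ and their differences along coordinate edges by $L_0/m$.

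On each simplex, every partial derivative is a difference quotient along such an edge. Hence (2) holds with $\Lambda=sL_0$. Interpolating the true field gives $a\le(s+q)L_0/m$, while $d=(m+1)^{s+q}$ and $M\le2M_0$.

Take $n\ge 8\Lambda T$, $m=\lceil n^{1/(2+s+q)}\rceil$, $P_i=0$, $\eta=0$, $x^{(0)}=0$ and $r=\lceil\log_2n\rceil$. Theorem 2(b) gives, with probability at least $1-\alpha$,

$$\delta_r^2\le C'\Big\{n^{-2/(2+s+q)}+\frac{T+\log(2p/\alpha)}n\Big\},$$

where $C'$ depends only on $s,q,L_0,M_0$ and $\sigma$. The computation consists of $O(p^{s+1}\log n)$ convex quadratic programs.

## 6. DISCUSSION

Geometric convergence for sparse neural ODEs does not require curvature. Over a time scale of order $1/\Lambda$, the equations of a Lipschitz system are weakly coupled, and criterion (3) turns this into a contraction.

The results have limits. They concern a new algorithm and ODE objectives, whereas (1) is stated for an abstract objective. Outside Theorem 2(c), the search cost is exponential in $s$, and training all layers of one equation remains a nonconvex problem in $d$ variables. The factor $K$ in Theorem 3 is exponential in $\Lambda T$. Selection requires $\Gamma_i>0$, which can fail when very rich networks are fitted to one short trajectory. We have not shown that the term $d\log n$ or the rate in Section 5.2 is optimal.

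## APPENDIX A

Write $E_r=\max_i\|x_i^{(r)}-x_i^*\|$ and $b_r=h(\Lambda E_r+a)$. Let $\delta=\delta_r-2^{-r}E_0$ be the floor in (5). For a pair $(x,f)$ in equation $i$, we abbreviate

$$v=x-x_i^*,\qquad N=N(v,g_f),\qquad \pi_f=P_i(f)-P_i(f_i^*).$$

The argument has three parts.

1. Lemma A1 compares (3) with the oracle regression, and Lemma A2 passes from sampled to continuous time. Together they give Theorems 1, 3 and 4.
2. Lemma A3 splits the noise level into a horizon part and a model part, which gives Theorem 2.
3. Chains of integrators give the lower bounds in Theorem 5.

**Proof of Theorem 1.** Take $(x,f)=(x_i^{(r+1)},f_i^{(r+1)})$. The pair $(x_i^*,f_i^*)$ is feasible in Step 1, so Lemma A1 gives

$$\tfrac14N^2\le2b_r^2+\xi^2+\eta^2.$$

Hence $\sqrt2N\le4b_r+3(\xi+\eta)$, where $4b_r=(E_r+a/\Lambda)/2$. Since $T/n\le h$, Lemma A2 yields

$$\|v\|\le\|v\|_n+h\|\dot v-g_f\|+\frac{TM}n\le\sqrt2N+\frac{TM}n\le\frac{E_r+\delta}2.$$

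We have $E_0\le\delta_0$ and $(\delta_r+\delta)/2=\delta_{r+1}$. By induction, the $r$th iterate satisfies, for $r\ge1$,

$$E_r\le\delta_r,\qquad N\le\delta_r,\qquad b_{r-1}\le\delta_r/4. \tag{A1}$$

The theorem follows because $\|g_f\|_*\le N$. ∎

**Proof of Theorem 2.** We use a consequence of Hsu, Kakade & Zhang (2012). Under our noise assumption, each fixed matrix $0\preceq Q\preceq I$ satisfies

$$\Pr\{\varepsilon_i^TQ\varepsilon_i>\sigma^2(2\operatorname{tr}Q+3t)\}\le e^{-t}. \tag{A2}$$

Fix $i$, and put $t=\log(8p/\alpha)$. The exceptional events below have total probability at most $4e^{-t}$, so a union bound over $i$ will finish the proof.

By (A2), the first term in Lemma A3 is at most $C\sigma^2(\Lambda T+t)/n$. It remains to bound

$$Z=\sup_f\big\{4|\langle\varepsilon_i,v_{g_f}\rangle_n|-\tfrac14\|g_f\|_*^2-\pi_f\big\}.$$

In parts (a) and (b), we use $-\pi_f\le\bar P$.

*(a)* Divide each weight cube into cells of side at most $8\Lambda\sigma/(nK_0)$, and choose an admissible point in each cell that contains one. Since $\|g\|_*\le h\|g\|$, this gives a net for $\{g_f\}$ of radius $\sigma/n$ in $\|\cdot\|_*$, with at most $e^{\mathcal C}$ elements. Outside an event of probability $2e^{-t}$, every net point $g'$ satisfies

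$$4|\langle\varepsilon_i,v_{g'}\rangle_n|\le4\sigma\|g'\|_*\sqrt{\frac{2(\mathcal C+t)}n}\le\tfrac18\|g'\|_*^2+\frac{64\sigma^2(\mathcal C+t)}n.$$

For the net point nearest to $g_f$,

$$\|g'\|_*^2\le2\|g_f\|_*^2+2\sigma^2/n^2,\qquad |\langle\varepsilon_i,v_{g_f-g'}\rangle_n|\le\sigma\|\varepsilon_i\|_n/n.$$

Also $\|\varepsilon_i\|_n^2\le\sigma^2(2+3t/n)$, by (A2) with $Q=I$. Therefore $Z\le C\sigma^2(\mathcal C+t)/n+\bar P$.

*(b)* The vectors $(v_{g_f}(t_k))_k$ lie in a union of $\binom ps$ fixed spaces of dimension at most $d+1$. If $\Pi$ projects onto the relevant space, then $\|v_g\|_n\le\|g\|_*$ gives

$$4|\langle\varepsilon_i,v_{g_f}\rangle_n|-\tfrac14\|g_f\|_*^2\le16\,\varepsilon_i^T\Pi\varepsilon_i/n.$$

Apply (A2) to each $\Pi$, with $t+\log\binom ps$ in place of $t$.

*(c)* We follow the usual lasso argument (Bickel, Ritov & Tsybakov, 2009). Outside an event of probability $2e^{-t}$, we have $|\langle\varepsilon_i,v_{\phi_m[x^*]}\rangle_n|\le\lambda/8$ for all $m$. With $b=\beta-\beta^*$, the expression defining $Z$ is then at most

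$$\tfrac32\lambda\|b_{I_i}\|_1-\tfrac12\lambda\|b_{I_i^c}\|_1-\tfrac14\|g_f\|_*^2.$$

This is nonpositive outside the stated cone. Inside the cone, the design condition bounds it by $9\lambda^2s/(4\psi^2R^2)$. ∎

**Proof of Theorem 3.** *(a)* Let $z=x(\Delta^{(r)})$, $f_i=f_i^{(r)}$, $v_i=x_i^{(r)}-x_i^*$ and $\rho_i=\dot v_i-g_{f_i}$. By (A1), $\|\rho_i\|\le8\Lambda\delta_r$. Moreover,

$$\dot z_i-\dot x_i^{(r)}=(f_i[z]-f_i[x^*])-\rho_i-(\dot x_i^*-f_i^*[x^*]).$$

Put $\omega(t)=\max_i|z_i(t)-x_i^{(r)}(t)|$. By (2), the first bracket is at most $\Lambda\omega+\sum_jc_j|v_j|$ in absolute value. Integrating, and using $\omega(0)=0$ and $a\le\Lambda\delta_r$, we obtain

$$\omega(t)\le\Lambda\int_0^t\omega+10\Lambda T\delta_r.$$

Grönwall's inequality gives $\omega\le(K-1)\delta_r$. Both norms of $v_i$ are at most $\delta_r$, which proves (a).

*(b)* Fix $i$, and write $f=f_i$ and $w=z_i-x_i^*$. The first lower bound in Lemma A1 gives

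$$\tfrac12N^2+\pi_f\le2|\langle\varepsilon_i,v_i\rangle_n|+2b_{r-1}^2+\eta^2.$$

By (4), the first term on the right is at most $(\xi^2+N^2/4+\pi_f)/2$. Thus $\pi_f\le\xi^2+4b_{r-1}^2+2\eta^2$.

Since $a=0$, we have $\dot w-g_f=f[z]-f[x^*]$, and so $N(w,g_f)^2\le(65/64)K^2\delta_r^2$. Applying (4) to $(w,f)$, we bound the contribution of equation $i$ to $\mathcal L(\Delta^{(r)})-\mathcal L(\Delta^*)$:

$$\begin{aligned}\|w\|_n^2-2\langle\varepsilon_i,w\rangle_n+\pi_f&\le K^2\delta_r^2+\tfrac18N(w,g_f)^2+\tfrac12\xi^2+\tfrac32\pi_f\\&\le\tfrac{577}{512}K^2\delta_r^2+2\xi^2+3\eta^2+6b_{r-1}^2\le2K^2\delta_r^2.\end{aligned}$$

The last step uses (A1) and $\xi+\eta\le\delta_r/6$. Summing over $i$ proves (b).

*(c)* Let $D_r=\|\Delta^{(r)}-\Delta^*\|_2$. The difference has at most $2s_i$ nonzero entries in $w_i$. Taylor's formula and (b) give $\gamma D_r^2/2\le GD_r+2pK^2\delta_r^2$, which implies (6). ∎

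**Proof of Theorem 4.** We have $b_r=(E_r+a/\Lambda)/8\le\delta_r/4$ and $\xi+\eta\le\delta_r/6$. Hence $2b_r^2+\xi^2+\eta^2\le\tau^2/4$. By Lemma A1,

$$R_i(S)-R_i(S_i^*)\ge\tfrac14\inf_{f\in\mathcal F_{i,S}}\|g_f\|_*^2-\tfrac14\tau^2.$$

So $S_i^*$ passes the selection test. If $S\not\supseteq S_i^*$, the right side is at least $(\Gamma_i^2-\tau^2)/4>\tau^2/4$, and $S$ fails it. The smallest set that passes is therefore $S_i^*$. ∎

**Proof of Theorem 5.** For the upper bound, use the sparse linear class with $P_i=0$, $\eta=0$ and $x^{(0)}=0$. Then $a=0$, $E_0\le e^{\Lambda T}$ and $M\le2\Lambda e^{\Lambda T}$. Thus $\delta_r=6\xi+O(1/n)$ uniformly over the class. Integrating the tail bound in Theorem 2(b), with $d=s$, gives the claim.

For the lower bound, suppose that $x^\beta$ is affine in $\beta\in\mathbb R^m$ and is an admissible trajectory for all small $k$-sparse $\beta$. Suppose also that

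$$\|x_1^\beta-x_1^{\beta'}\|\ge\tfrac12\|\beta-\beta'\|_2,\qquad \sum_i\|x_i^\beta-x_i^{\beta'}\|^2\le4\|\beta-\beta'\|_2^2. \tag{A3}$$

Riemann sums converge uniformly on the unit ball of this finite-dimensional family. For large $n$, the Kullback–Leibler divergences are therefore at most $5n\|\beta-\beta'\|_2^2/(2\sigma^2)$.

The unit ball contains a set of $k$-sparse vectors with mutual distances at least $c$ and log-cardinality at least $ck\log(em/k)$ (Rigollet & Tsybakov, 2011). Scale this set by a small multiple of $\sigma\{k\log(em/k)/n\}^{1/2}$. Fano's inequality, or the two-point bound if the set has two elements (Tsybakov, 2009, Chapter 2), shows that the minimax risk is at least $c\sigma^2k\log(em/k)/n$.

We construct two such families from chains $\dot z_j=\Lambda z_{j+1}$, $j<l$, with $\dot z_l=0$. By a choice of initial state, the head $z_1$ can be any polynomial of degree below $l$.

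*The sparsity term.* Let $m=\lfloor\sqrt{p-1}\rfloor$, and let $Q_1,\dots,Q_m$ be polynomials of degrees $1,\dots,m$ that are orthonormal for $\|\cdot\|$. Among states $2,\dots,p$, form $m$ chains of length $m$ whose heads are $c_0\dot Q_1,\dots,c_0\dot Q_m$. Here $c_0>0$ is small enough to make the initial states admissible. Set the unused states to zero.

Drive $x_1$ by these heads with coefficients $\beta_l/c_0$, starting from $\sum_l\beta_lQ_l(0)$. Then $x_1^\beta=\sum_l\beta_lQ_l$, and no other state depends on $\beta$. So (A3) holds with $k=s$. Since $m/s\ge p^{1/4}$, the risk is at least $c\sigma^2s\log p/n$.

*The horizon term.* We may assume $\Lambda T\ge4\pi$, since otherwise the preceding bound suffices. Let $k=m=\lfloor\Lambda T/(4\pi)\rfloor$, and define

$$g_1(t)=\sqrt2\sum_{l=1}^m\beta_l\cos(2\pi lt/T),\qquad g_{j+1}=\dot g_j/\Lambda.$$

All frequencies are at most $\Lambda/2$. Hence

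$$\|g_1\|=\|\beta\|_2,\qquad \|g_j\|\le2^{1-j}\|\beta\|_2,\qquad \sup|g_{p+1}|\le2^{-p}\sqrt{2m}\,\|\beta\|_2.$$

Use one chain of length $p$, started from $x_j^\beta(0)=g_j(0)$. Repeated integration gives

$$\sup|x_j^\beta-g_j|\le\frac{(\Lambda T)^{p+1-j}}{(p+1-j)!}\sup|g_{p+1}|.$$

As $p\ge3\Lambda T$, these errors sum to at most $(e/8)^{\Lambda T}\sqrt{2m}\,\|\beta\|_2\le\|\beta\|_2/2$. Thus (A3) holds, and the risk is at least $c\sigma^2\Lambda T/n$. The larger of the two bounds proves the theorem. ∎

**Proof of Proposition 1.** Let $U$ change the signs of all selection weights and of the first-layer weights that multiply the inputs $w_{ji}x_j$. This preserves the networks and the ridge penalties, so $\nabla\mathcal L(U\Delta)=U\nabla\mathcal L(\Delta)$. Put $V=(\Delta^*-U\Delta^*)/2$. The segment from $\Delta^*$ to $U\Delta^*$ is sparse, and therefore

$$4\gamma\|V\|_2^2\le\langle\nabla\mathcal L(\Delta^*)-\nabla\mathcal L(U\Delta^*),2V\rangle=4\langle\nabla\mathcal L(\Delta^*),V\rangle\le4G\|V\|_2.$$

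Since $W^*$ is a subvector of $V$, the result follows. ∎

**Proof of Proposition 2.** Choose $C^2$ functions $\varphi$ and $\chi$ with the following properties:

- $\varphi=0$ on $(-\infty,1/10]$, $\varphi'(1)=1$, $0\le\varphi'\le1$ and $0\le\varphi''\le6/5$;
- $\chi(x)=x$ for $x\le1$, $\chi\le2$, $0\le\chi'\le1$ and $-1\le\chi''\le0$.

Draw $j_1,\dots,j_p$ independently and uniformly from $\{1,\dots,p\}$. Let $w_i^*$ be the $j_i$th coordinate vector, and set

$$\mathcal L(W)=\frac12\sum_i\big\{\|w_i\|_2^2+(\mathbf 1^Tw_i-1)^2\big\}-p\,\varphi\Big(\frac1p\sum_i\chi(w_{j_ii})\Big).$$

Then $\nabla\mathcal L(W^*)=0$.

Let $V$ have 4-sparse columns, and write $\nu=\sum_iV_{j_ii}^2$. The quadratic part of $\mathcal L$ has curvature $Q=\sum_i\{\|V_i\|_2^2+(\mathbf 1^TV_i)^2\}$ in direction $V$. Cauchy–Schwarz gives $\|V\|_2^2\le Q\le5\|V\|_2^2$ and $Q\ge5\nu/4$. The remaining term has curvature between $-6\nu/5$ and $\nu$. Hence the restricted eigenvalues lie in $[1/25,6]$.

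If a support contains at most $p/25$ of the positions $(j_i,i)$, the last term of $\mathcal L$ vanishes near every point with that support. A fixed support with four entries per column contains more with probability at most $2^p(4/p)^{p/25}$. Fix the random seed of the algorithm, run it on the quadratic part alone, and count its output as a last query. A union bound over these queries shows that success with probability $1/2$ requires $\exp\{\Omega(p\log p)\}$ of them. ∎

**Lemma A1.** *Let $\tilde J(x,f)=J_i(x,f;x^{(r)})-\|\varepsilon_i\|_n^2-P_i(f_i^*)$. Then $\tilde J(x_i^*,f_i^*)\le b_r^2$, and every pair $(x,f)$ satisfies*

$$\tilde J(x,f)\ge\tfrac12N^2-b_r^2-2|\langle\varepsilon_i,v\rangle_n|+\pi_f\ge\tfrac14N^2-b_r^2-\xi^2.$$

*Proof.* Write $z=x^{(r)}$. By (2) and Minkowski's inequality, $\|f[z]-f[x^*]\|\le\Lambda E_r$ for every $f\in\mathcal F_i$. Expanding the square gives

$$\tilde J(x,f)=\|v\|_n^2-2\langle\varepsilon_i,v\rangle_n+h^2\|\dot x-f[z]\|^2+\pi_f,$$

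and the first claim follows. Next,

$$\dot v-g_f=(\dot x-f[z])+(f[z]-f[x^*])-(\dot x_i^*-f_i^*[x^*]).$$

Hence $h\|\dot v-g_f\|\le h\|\dot x-f[z]\|+b_r$, and so $h^2\|\dot x-f[z]\|^2\ge\tfrac12h^2\|\dot v-g_f\|^2-b_r^2$. This proves the first lower bound. The second follows from (4). ∎

**Lemma A2.** *Every $v\in H^1$ satisfies $\|v\|\le\|v\|_n+(T/n)\|\dot v\|$.*

*Proof.* Put $t_0=0$, and let $\bar v=v(t_k)$ on $(t_{k-1},t_k]$, so that $\|\bar v\|=\|v\|_n$. On that interval, $|v-\bar v|^2\le(T/n)\int_{t_{k-1}}^{t_k}\dot v^2$. Integrating and summing gives $\|v-\bar v\|\le(T/n)\|\dot v\|$. ∎

**Lemma A3.** *The minimizer $v_g$ of $N(\cdot,g)$ is linear in $g$, and $\|v_g\|_n\le\|g\|_*\le h\|g\|$. There is a fixed matrix $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le1+2\pi\Lambda T$ such that the supremum for equation $i$ in (4) is at most*

$$\frac{16}n\,\varepsilon_i^TQ\varepsilon_i+\sup_f\big\{4|\langle\varepsilon_i,v_{g_f}\rangle_n|-\tfrac14\|g_f\|_*^2-\pi_f\big\}.$$

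*Proof.* The function $N(\cdot,0)$ is an equivalent Hilbert norm on $H^1$. Thus $v_g$ exists, is unique and is linear in $g$, and

$$N(v_g+w,g)^2=\|g\|_*^2+N(w,0)^2.$$

The two norm inequalities follow from the definition of $N$ and from the choice $v=0$. Writing $v=v_{g_f}+w$ in (4), it remains to maximize $4|\langle\varepsilon_i,w\rangle_n|-N(w,0)^2/4$.

Given the sampled values $\mathbf w$, linear interpolation minimizes $\|\dot w\|$. Hence $N(w,0)^2\ge\mathbf w^TQ^{-1}\mathbf w/n$, where $Q^{-1}=I+(nh/T)^2\mathsf L$ and $\mathsf L$ is the Laplacian of the path on $n$ vertices. The maximum is therefore at most $16\,\varepsilon_i^TQ\varepsilon_i/n$.

The eigenvalues of $\mathsf L$ are $4\sin^2\{\pi k/(2n)\}\ge4k^2/n^2$, for $0\le k<n$. Consequently,

$$\operatorname{tr}Q\le1+\int_0^\infty\frac{dk}{1+4h^2k^2/T^2}=1+\frac{\pi T}{4h}=1+2\pi\Lambda T.\qquad∎$$
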